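# Which Classifiers Escape the Hidden Cost of Randomized Smoothing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing certifies robustness by replacing a classifier with its majority vote under Gaussian noise. The vote is known to shrink bounded and narrow decision regions, and to leave two-class linear classifiers unchanged. We ask what else it leaves unchanged. For ReLU networks of any size and input dimension, we prove three results: 1) the decision boundary stays in place at a single noise level if and only if the classifier is a *kaleidoscope*, built from a finite reflection group, and this yields the complete list of unchanged classifiers for two classes, for connected classes, and in the plane; 2) with two classes, the accuracy lost at small noise $\sigma$ is of order $\sigma^2$, exponentially small, or zero; 3) a two-class boundary can be restored exactly by smoothing a different ReLU network if and only if its loss was already exponentially small or zero.

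## 1 INTRODUCTION

**Table 1:** Guide to the results. The named families are defined in Section 4.

| classifier | unchanged by smoothing | cost as $\sigma\to0$ (Thm. 3) | restorable by retraining (Thm. 4) |
|---|---|---|---|
| two classes | iff Coxeter checkerboard (Thm. 2) | $0$, $e^{-\Theta(1/\sigma^2)}$ or $\Theta(\sigma^2)$ | iff plaid |
| linear, affinely independent weights | iff regular simplex (Cor. 1) | $0$ or $\Theta(\sigma^2)$ | iff regular simplex |
| connected classes | iff orbit classifier (Thm. 2) | as in the next row | not classified |
| general | only if kaleidoscope (Thm. 1) | $\Theta(\sigma^2)$ iff some corner is not a pinwheel | not classified |

Randomized smoothing [Lecuyer et al. (2019); Cohen et al. (2019)] is a standard way to certify large networks against adversarial perturbations. The certificate, however, belongs to a new classifier. Mohapatra et al. (2021) showed that this substitution has a hidden cost. Bounded decision regions and regions inside narrow cones shrink under large noise, class-wise accuracies move apart, and noise-augmented training does not reliably undo the damage. In contrast, a two-class linear classifier is not changed at all [Cohen et al. (2019), Prop. 3].

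These results give sufficient conditions for paying the cost and one family that avoids it. This paper looks for the dividing line. We find that avoiding the cost at even one noise level forces a global symmetry: every flat piece of the decision boundary must be a mirror that exchanges the two classes it separates.

Section 2 reviews the setting and earlier work, and Section 3 gives two examples. Section 4 characterizes the classifiers that pay no cost and measures the cost of the others. Section 5 determines what retraining can repair. The proofs are in the supplementary materials, and Table 1 lists the results.

## 2 BACKGROUND

### 2.1 Randomized Smoothing and Data Augmentation

Let $d\ge2$ and $Z\sim\mathcal N(0,I_d)$, and write $P_\sigma h(x)=\mathbb E\,h(x+\sigma Z)$. A base classifier $f$ has $c\ge2$ decision regions $D_1,\dots,D_c$, each of positive volume. Its *scores* and its *smoothed classifier* are
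$$u_i=P_\sigma\mathbf 1_{D_i},\qquad f_\sigma(x)=\arg\max_i u_i(x).$$
We identify sets and classifiers that agree almost everywhere. With two classes we use labels $\pm1$, so that $f_\sigma=\operatorname{sign}P_\sigma f$. We write $\Phi$ for the standard normal distribution function and $\phi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$.

The usual remedy for shrinking is to train the base classifier on noisy data. Gao et al. (2020) and Pal and Sulam (2023) analyze its effect on accuracy, and Súkeník et al. (2022) study input-dependent noise as an alternative. Section 5 does not model a particular training method. It allows every ReLU base classifier.

### 2.2 Stationary Interfaces

The map $f\mapsto f_\sigma$ is one step of the threshold dynamics of Merriman et al. (1994). Interfaces that remain level sets of the heat flow at *all* times were studied by Magnanini et al. (2006). Coxeter systems of lines arise when circular means vanish for *all* radii [Agranovsky and Quinto (1996)]. Bucur and Fragalà (2021) prove rigidity at a single radius, for sets of finite volume and the uniform kernel on a ball.

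The closest technique is that of Heilman et al. (2016). They show that shifted flat conical partitions do not optimize Gaussian noise stability, by continuing a first-variation identity analytically along a facet and evaluating it at infinity. We borrow that idea. A recent preprint on noise stability [arXiv:2612.31389] also obtains reflections exchanging adjacent flat cells as a step in its analysis. Our Theorem 1 assumes no optimality, convexity or connectedness. To our knowledge, the classifications below are new.

### 2.3 Reflection Groups

A *finite reflection group* $W$ is a finite group of isometries generated by reflections in hyperplanes [Humphreys (1990)]. It fixes a point, which we take as the origin when discussing $W$. The hyperplanes of its reflections are its *mirrors*. They cut space into congruent open cones called *chambers*. For example, the coordinate permutations have mirrors $x_i=x_j$ and one chamber for each ordering of the coordinates.

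For a hyperplane $H$, let $s_H$ be the reflection in $H$, and let $\ell_H$ be an affine function with zero set $H$.

## 3 TWO MOTIVATING EXAMPLES

### 3.1 Three Lines in the Plane

Draw three lines through the origin and label the six sectors alternately. The two classes are congruent and their scores tie at the origin. Neither is bounded or contained in a half-plane, so the shrinking theorems of Mohapatra et al. (2021) do not apply. We will see that smoothing changes nothing when the lines meet at $60^\circ$. For all other angles it changes the classifier at every $\sigma$, and no two-class ReLU network smooths to the original.

### 3.2 Selecting a Coordinate

On $\mathbb R^4$, the classifier that returns the index of the largest coordinate will turn out to be unchanged by smoothing. Now let $f$ return the index of the *second* largest. Classes $i$ and $j$ meet along $x_i=x_j$, where their scores tie by symmetry. In this sense no boundary moves.

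Nevertheless $f_\sigma\ne f$. Let $a>0$ be the expected second largest coordinate of $Z$. The vector $\sigma\nabla u_i(0)=\mathbb E[Z\mathbf 1_{D_i}(Z)]$ has $i$-th coordinate $a/4$. Its other coordinates are equal, and all four sum to zero. Hence, with $\bar x$ the mean coordinate,
$$u_i(x)=\frac14+\frac a{3\sigma}(x_i-\bar x)+O(\|x\|^2).$$
On every generic ray, the smoothed classifier therefore returns the index of the *largest* coordinate near the origin. Keeping the boundary in place and keeping the classifier unchanged are different properties, and we treat them in turn.

## 4 THEORETICAL CHARACTERIZATION OF COST-FREE CLASSIFIERS

**Problem Reductions.** Smoothing sees only the decision regions of a network. Call a function *polyhedral* if it is constant on each open cell of some finite hyperplane arrangement. Linear classifiers, decision forests and ReLU networks are polyhedral. Conversely, a ReLU network computes any polyhedral classifier: give each class the maximum, over its cells, of the minimum of the affine functions defining that cell. We therefore work with polyhedral classifiers.

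**Problem Formulation.** We call $f$ *cost-free at $\sigma$* if $f_\sigma=f$. We use the exact prediction rule, rather than the relaxation $u_i\ge1/c$ of Mohapatra et al. (2021).

### 4.1 Stationary Decision Boundaries

**Definition 1 (Walls).** A point $p$ is a *wall point of type $\{i,j\}$* if, near $p$, the classifier equals $i$ on one side of a hyperplane $H\ni p$ and $j\neq i$ on the other. The wall points with a given hyperplane and type form a *wall*. The wall is *stationary at $\sigma$* if $u_i=u_j$ on it.

By continuity, all walls of a cost-free classifier are stationary.

**Definition 2 (Kaleidoscopes).** A classifier is a *kaleidoscope* if it is constant on each chamber of a finite reflection group that permutes its decision regions.

Equivalently, for a chamber $C$ and a subgroup $G\le W$, the chamber $wC$ is labelled by the coset $wG$. Such coset colorings are classical in color symmetry [Senechal (1979)].

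**Theorem 1.** *For a polyhedral classifier $f$, the following are equivalent.*

*(a) For some $\sigma>0$, all walls are stationary.*

*(b) For every wall, of type $\{i,j\}$ and with hyperplane $H$, we have $s_HD_i=D_j$.*

*(c) $f$ is a kaleidoscope.*

*(d) Every wall point has a neighborhood on which $f_\sigma=f$ for all sufficiently small $\sigma$.*

In particular, the regions of a cost-free classifier are congruent, possibly nonconvex, cones with a common apex. By scaling, a classifier that is cost-free at one $\sigma$ is cost-free at every $\sigma$.

The difficulty is that only one noise level is assumed, so an individual stationary wall need not be a mirror. For example, start from $\operatorname{sign}(x_d)$ and flip the labels on two boxes with the same base, one above the wall and one below. The wall stays stationary whenever the two height intervals have equal $\mathcal N(0,\sigma^2)$ mass. The proof shows that such cancellations cannot make all walls stationary at once.

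### 4.2 Unchanged Decision Regions

**Definition 3 (Three Families).** Up to translation and renaming of labels:

- An *orbit classifier* is $x\mapsto\arg\max_{\lambda'\in W\lambda}\langle\lambda',x\rangle$, where $W\lambda$ is an orbit of a finite reflection group.
- A *Coxeter checkerboard* is $\operatorname{sign}\prod_H\ell_H$, with the product over all mirrors of a finite reflection group.
- A *pinwheel* divides the plane into $kc$ equal sectors, $k\ge1$, labelled $1,\dots,c,1,\dots,c,\dots$ in cyclic order.

**Theorem 2.** *Let $f$ be polyhedral and $\sigma>0$.*

*(i) If every region is connected, meaning that the interior of its closure is connected, then $f_\sigma=f$ if and only if $f$ is an orbit classifier.*

*(ii) If $c=2$, then $f_\sigma=f$ if and only if $f$ is a Coxeter checkerboard.*

*(iii) If $d=2$, then $f_\sigma=f$ if and only if $f$ is a pinwheel.*

*In cases (i) and (ii), every kaleidoscope is cost-free.*

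These lists are explicit, because every finite reflection group is a product of groups of types $A_n$, $B_n$, $D_n$, $E_6$, $E_7$, $E_8$, $F_4$, $H_3$, $H_4$ and $I_2(m)$. The half-space of Cohen et al. (2019) is the case $A_1$. Other two-class examples are $\operatorname{sign}\prod_ix_i$ and $\operatorname{sign}\prod_{i<j}(x_i-x_j)$.

**Corollary 1.** *Let $f(x)=\arg\max_i(\langle\lambda_i,x\rangle+b_i)$, where $\lambda_1,\dots,\lambda_c$ are affinely independent. Then $f$ is cost-free if and only if the $\lambda_i$ form a regular simplex. More generally, smoothing with $\mathcal N(0,\Sigma)$, $\Sigma\succ0$, leaves $f$ unchanged if and only if $(\lambda_i-\lambda_j)^\top\Sigma(\lambda_i-\lambda_j)$ is the same for all $i\ne j$. Such a $\Sigma$ always exists.*

The regular simplex is also the last-layer geometry observed in neural collapse [Papyan et al. (2020)].

### 4.3 The Size of the Cost

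Let the data distribution $\mu$ have a continuous positive density that decays at least exponentially, such as a finite mixture of nondegenerate Gaussians. Put
$$\operatorname{cost}_\sigma(f)=\mu\{f_\sigma\ne f\}.$$
This is the accuracy lost to smoothing when $f$ gives the true labels. The implied constants below depend on $f$, $d$ and $\mu$.

**Definition 4 (Corners).** A *corner* of $f$ is a nonconstant planar classifier $F$, constant on rays from the origin, such that $f(x)=F(\Pi(x-p))$ near some point $p$. Here $\Pi$ is an orthogonal projection onto a plane.

**Definition 5 (Plaids).** A two-class classifier is a *plaid* if, in some orthonormal coordinates $(z,t_1,\dots,t_m)$ with $0\le m\le d$, it equals
$$g_0(z)\,g_1(t_1)\cdots g_m(t_m).$$
Here $g_0$ is a Coxeter checkerboard or a constant $\pm1$, and each other $g_k$ is a $\pm1$-valued step function with at least two jumps.

**Theorem 3.** *Let $f$ be polyhedral and let $\sigma\to0$.*

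*(i) The cost is $\Theta(\sigma^2)$ if some corner is not a pinwheel, and $o(\sigma^2)$ otherwise.*

*(ii) When $c=2$, all corners are pinwheels if and only if $f$ is a plaid. The cost of a plaid is zero if $m=0$, and $e^{-\Theta(1/\sigma^2)}$ if $m\ge1$.*

Thus no two-class ReLU network has a cost of order $\sigma^3$, for instance. In Corollary 1, every non-regular simplex has cost $\Theta(\sigma^2)$, since the proof exhibits a corner with unequal angles.

### 4.4 Remarks on Disconnected Classes

For $c\ge3$ and $d\ge3$, we do not determine which kaleidoscopes with disconnected regions are cost-free. Section 3.2 gives one that is not. On the other hand, every binary linear code gives one that is.

To see this, let $f(x)=Mb(x)$, where $M\in\mathbb F_2^{r\times d}$ is nonzero and $b_k(x)=\mathbf 1\{x_k<0\}$. For generic $x$, noise flips the bits independently with probabilities $p_k<1/2$. It changes the label by $a\in\mathbb F_2^r$ with probability
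$$2^{-r}\sum_{y\in\mathbb F_2^r}(-1)^{y\cdot a}\prod_{k:(M^\top y)_k=1}(1-2p_k).$$
All the products are positive, so $a=0$ is the unique maximizer.

## 5 EFFICACY OF RETRAINING

Data augmentation can change the base classifier so as to anticipate the smoothing. A slab, for example, shrinks, but a suitably widened slab smooths to exactly the original one. Given a target classifier $g$, we ask whether *any* ReLU network $f$ has $f_\sigma=g$. The network may depend on $\sigma$ and may be much larger than $g$.

**Theorem 4.** *Fix $\sigma>0$.*

*(i) A two-class polyhedral classifier $g$ equals $f_\sigma$ for some two-class polyhedral $f$ if and only if $g$ is a plaid.*

*(ii) Let $g$ be a linear classifier with any number of classes, either without biases or with affinely independent weights. Then $g=f_\sigma$ for some polyhedral $f$ if and only if $g$ is already cost-free.*

The answer does not depend on $\sigma$. By Theorem 3, the two-class targets that can be restored are precisely those whose cost was exponentially small or zero to begin with. Theorem 4 concerns exact recovery, but it also gives an error floor for each fixed architecture.

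**Corollary 2.** *Let $g$ be a target that Theorem 4 excludes. For all $N$ and $\sigma>0$ there is $\varepsilon>0$ such that $\mu\{f_\sigma\ne g\}\ge\varepsilon$ for every $f$ with the same label set that is polyhedral for an arrangement of at most $N$ hyperplanes.*

We give no rate for $\varepsilon$ in terms of $N$.

## 6 CONCLUSION

A ReLU decision boundary stays in place under Gaussian smoothing only when the classifier is a kaleidoscope, and one noise level is enough to force this. With two classes, the same reflection structure determines the size of the cost and decides whether retraining can remove it. Two problems remain open: to classify the cost-free kaleidoscopes with several disconnected classes, and to find how the error floor depends on network size.

# Supplementary Materials

## A Preliminaries

**Gaussian smoothing.** For bounded measurable $h$, the function $P_\sigma h$ is real analytic, and it vanishes identically only if $h=0$. Hence scores of distinct classes tie only on a null set. Also, two scores that tie on an open piece of a hyperplane tie on the whole hyperplane.

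**Walls.** Definition 1 applies to any polyhedral function. A generic segment changes value only at wall points. So a polyhedral function is constant on any convex open set without wall points. For the same reason, the graph joining classes that share a wall is connected.

**Reflection groups.** Let $W$ be a finite reflection group with chamber $C$. The reflections in the facets of $C$ are called *simple*. We use the following facts [Humphreys (1990), Ch. 1].

- **(R1)** $W$ acts simply transitively on chambers. The chambers adjacent to $wC$ are the $wsC$ with $s$ simple.
- **(R2)** Each orbit meets $\overline C$ exactly once. The facet normals of $C$ are linearly independent. The stabilizer of a point of $\overline C$ is generated by the simple reflections fixing it.
- **(R3)** A finite set $T$ of reflections with $tTt=T$ for all $t\in T$ generates a finite group, and $T$ contains every reflection of that group.

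Finiteness in (R3) is Dietzmann's argument. Since $t\,t_1\cdots t_n\,t=(tt_1t)\cdots(tt_nt)$, a shortest word has no repeated letter. The second assertion is then Proposition 1.14 of Humphreys (1990).

**Limits at infinity.** Let $h$ be polyhedral and let $v$ be a vector. For a fixed ball $B$, a hyperplane not parallel to $v$ misses $B+Rv$ once $R$ is large. So on each ball, $h(\cdot+Rv)$ eventually equals a polyhedral function $h^v$ whose arrangement consists of the hyperplanes parallel to $v$. By dominated convergence,
$$P_\sigma h(x+Rv)\longrightarrow P_\sigma h^v(x).\tag{1}$$
For almost every $v$, the function $h^v$ is a constant, denoted $h^\infty(v)$. The function $h^\infty$ is constant on rays and does not depend on the choice of origin.

## B Proofs for "THEORETICAL CHARACTERIZATION OF COST-FREE CLASSIFIERS"

### B.1 Proofs for Sec 4.1

Given a hyperplane $H$, use orthonormal coordinates $(y,t)$ with $H=\{t=0\}$, and write $s(y,t)=(y,-t)$.

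**Lemma 1.** *Let $h$ be a real polyhedral function with $P_\sigma h=0$ on $H$, and put $e=h+h\circ s$. There is a finite hyperplane arrangement in $H$ such that, for each of its cells $U$,*
$$e(y,t)=\psi_U(t)\quad\text{on }U\times\mathbb R,$$
*where $\psi_U$ is an even step function with $\int\psi_U\phi_\sigma=0$.*

*Proof.* The restriction of $P_\sigma h$ to $H$ is the $(d-1)$-dimensional Gaussian smoothing of
$$m(y)=\int_{\mathbb R}h(y,t)\phi_\sigma(t)\,dt=\int_0^\infty e(y,t)\phi_\sigma(t)\,dt.$$
Hence $m=0$ almost everywhere.

Take an arrangement for $e$ that includes $H$. Each of its hyperplanes is either perpendicular to $H$ or a graph $t=\ell_k(y)$. Cut $H$ by the perpendicular hyperplanes and by the nonempty sets $\{\ell_k=\ell_l\}$, $k\ne l$. Over a resulting cell $U$, the graphs are strictly ordered and $e$ is constant between consecutive ones. Let $I$ index the $\ell_k$ that are nonnegative on $U$. For some constants $\gamma_k$, and for $y\in U$ and $t>0$,
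$$e(y,t)=\sum_{k\in I}\gamma_k\mathbf 1\{t>\ell_k(y)\},\qquad 0=\sum_{k\in I}\gamma_k\Phi(-\ell_k(y)/\sigma).$$
The second identity extends to all $y\in H$ by analyticity.

Let $\ell_k,\ell_l$ be distinct and nonconstant, with $k,l\in I$. Both are positive on $U$, so $\ell_k-\ell_l$ and $\ell_k+\ell_l$ are nonzero polynomials. They are not both constant, so their product $\ell_k^2-\ell_l^2$ is nonconstant. Choose a line in $H$ on which all these products and all the nonconstant $\ell_k$ remain nonconstant. Differentiating along it gives
$$\sum_{k\in I,\ \ell_k\text{ nonconstant}}\gamma_k\,\ell_k'\,e^{-\ell_k^2/2\sigma^2}=0,$$
where the slopes $\ell_k'$ are nonzero. At infinity, the ratio of any two of these exponentials tends to $0$ or $\infty$. A dominant nonzero term could not cancel, so all these $\gamma_k$ vanish. Thus $e$ depends only on $t$ over $U$, and $m=0$ gives the integral condition. ∎

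For almost every $v\in H$, the points $y+Rv$ eventually lie in a cell that does not depend on $y$. We call this cell $U(v)$.

**Proof of Theorem 1.**

*(a) implies (b).* Fix a wall of type $\{i,j\}$ with hyperplane $H$. Apply Lemma 1 to $h=\mathbf 1_{D_i}-\mathbf 1_{D_j}$. We must show that every $\psi_U$ vanishes.

*Step 1: $\psi_{U(v)}=0$ for almost every $v\in H$.* For generic $v\in H$, the only hyperplanes of $f$ parallel to $v$ are those parallel to $H$. So $f^v$ depends only on $t$.

Suppose its highest jump is at $t=\tau$, with class $a$ above and class $b$ just below. Then $f$ has a wall of type $\{a,b\}$ in $\{t=\tau\}$, and $u_a=u_b$ on that whole hyperplane. By (1), the scores of $a$ and $b$ under $f^v$ also tie at $\tau$. Class $a$ contains $\{t>\tau\}$, so both scores are at least $1/2$. Therefore class $b$ fills $\{t<\tau\}$. We conclude that $f^v$ has at most one jump.

It follows that $h^v=\alpha\mathbf 1\{t>\tau\}+\beta\mathbf 1\{t<\tau\}$ for some $\tau$ and some $\alpha,\beta\in\{0,\pm1\}$. Applying (1) on $H$ gives
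$$\alpha\Phi(-\tau/\sigma)+\beta\Phi(\tau/\sigma)=0.$$
So either $\alpha=\beta=0$, or $\tau=0$ and $\alpha=-\beta$. In both cases $h^v$ is odd in $t$, and $\psi_{U(v)}=e^v=0$.

*Step 2: every class is visible at infinity.* Let $D_k^\infty=\{f^\infty=k\}$, and let $\bar s$ be the linear part of $s_H$. For almost every $x=(v,t)$, the point $Rx$ eventually lies over $U(v)$. By Step 1, $h^\infty\circ\bar s=-h^\infty$, that is,
$$\bar sD_i^\infty=D_j^\infty.\tag{2}$$
This holds for every wall, and the adjacency graph is connected. So the cones $D_k^\infty$ all have the same solid angle. They fill space, so none is null.

*Step 3: classes $i$ and $j$ have no wall in another hyperplane parallel to $H$.* Suppose there is one, say of type $\{i,k\}$, in $H'\ne H$. The reflections in $H$ and $H'$ have the same linear part, so (2) gives $D_k^\infty=D_j^\infty$. These cones are not null, so $k=j$.

Apply Step 1 to both walls. For almost every $v\in H$ and all large $R$, the step function $t\mapsto h(Rv,t)$ is odd about two distinct points. It is therefore periodic. Since it has finitely many jumps, it is constant, and since it is odd, it is zero. Hence $h^\infty=0$, which contradicts Step 2.

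*Step 4.* A jump of $\psi_U$ at $\tau>0$ would require a wall of $h$ in $\{t=\tau\}$ or $\{t=-\tau\}$. Step 3 excludes this. So $\psi_U$ is constant, and its integral condition makes it zero. Thus $h\circ s=-h$, which is (b).

*(b) implies (c).* For a polyhedral set $D$, let $\mathcal M(D)$ be the family of its mirror images in the hyperplanes of the walls of $\mathbf 1_D$. By (b), $\mathcal M(D_i)$ consists exactly of the regions adjacent to $D_i$. Also, $\mathcal M(wD)=w\mathcal M(D)$ for every isometry $w$. Since the adjacency graph is connected, an isometry that sends one region to a region must permute all the regions.

Let $T$ be the finite set of reflections in wall hyperplanes. By (b), each of them sends some region to a region. So each permutes the regions, and hence the wall hyperplanes. By (R3), $T$ generates a finite group $W$ whose reflections are exactly $T$. No chamber of $W$ contains a wall point, so $f$ is constant on chambers.

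*(c) implies (b), and (b) implies (a).* A wall of a kaleidoscope lies in a mirror. At a generic point it separates two chambers exchanged by the reflection in that mirror. This reflection permutes the regions, so it exchanges the two regions containing those chambers. Next, (b) gives $u_i=u_j\circ s_H$ for every $\sigma$, so $u_i=u_j$ on $H$.

*(b) implies (d).* Suppose that on the ball $B(p,2r)$, $f$ equals $i$ for $t>0$ and $j$ for $t<0$. As $\sigma\to0$, the scores and their first derivatives differ from those of the half-space classifier by $o(1)$, uniformly on $B(p,r)$. So there $u_i+u_j\to1$, and $u_i-u_j$ has the sign of $t$ for $|t|\ge\sigma$. For $|t|\le\sigma$, the difference $u_i-u_j$ is strictly increasing in $t$, and by (b) it vanishes at $t=0$. Hence $f_\sigma=f$ on $B(p,r)$.

*(d) implies (a).* Choose a point on each of the finitely many walls, and take $\sigma$ small enough for all of them. The scores tie on an open piece of each wall, and so on the whole wall. ∎

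### B.2 Proofs for Sec 4.2

The next lemma is the classical reflection principle for chambers; see Grabiner (1999).

**Lemma 2.** *Let $h\ne0$ be bounded, with $h\circ s=-h$ for every reflection $s$ of a finite reflection group. If $h\ge0$ on a chamber $C$, then $P_\sigma h>0$ on $C$.*

*Proof.* For every $r>0$, the function $P_rh$ vanishes on all mirrors. Let $B$ be a Brownian motion started at $x\in C$, and let $\tau$ be its exit time from $C$. The strong Markov property gives $P_\sigma h(x)=\mathbb E[h(B_{\sigma^2});\,\tau>\sigma^2]$. This is positive, because the killed transition density is positive on $C$. ∎

**Proof of Theorem 2.** By Theorem 1, a cost-free classifier is a kaleidoscope. For a kaleidoscope, let $D$ be the region containing a chamber $C$, and let $G\le W$ be its stabilizer. By (R1), $D=GC$.

*(i)* If $D$ is connected, any two of its chambers are joined by a chain of adjacent chambers in $D$. By (R1), $G$ is then generated by the simple reflections it contains. By (R2), some $\lambda\in\overline C$ has stabilizer $G$.

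Any other point $\lambda'\in W\lambda$ lies outside $\overline C$. So the mirror of some simple reflection $s$ strictly separates $\lambda'$ from $C$, and $\langle s\lambda',x\rangle>\langle\lambda',x\rangle$ for $x\in C$. Thus $\lambda$ is the unique maximizer on $C$, and $w\lambda$ is the unique maximizer on $wC$. Hence $f$ is the orbit classifier of $\lambda$.

Conversely, take an orbit classifier with $\lambda\in\overline C$, and let $\lambda'$ and $s$ be as above. The regions of $\lambda'$ and $s\lambda'$ are mirror images, and the latter lies on the same side of the mirror as $C$. Lemma 2 for the group $\{1,s\}$ gives $u_{s\lambda'}>u_{\lambda'}$ on $C$. So only $\lambda$ can have the top score on $C$. By symmetry, $f_\sigma=f$.

*(ii)* Use the group constructed in the proof that (b) implies (c). Each of its reflections exchanges the two classes. So $f$ alternates on adjacent chambers and is a Coxeter checkerboard. Conversely, let $f$ be a Coxeter checkerboard and $s$ a reflection of its group. Since $s$ permutes the mirrors, $f\circ s=\pm f$. The sign is negative, because $f$ changes sign across the mirror of $s$. Lemma 2 gives $f_\sigma=f$.

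*(iii)* Take a pinwheel with $kc$ sectors. Let $\theta_i,\theta_j$ be the axis angles of sectors in two different classes. The reflections
$$\theta\mapsto\theta_i+\theta_j+2\pi n/k-\theta,\qquad n=0,\dots,k-1,$$
exchange $D_i$ and $D_j$, so their mirrors avoid the interiors of both regions. They generate a group with $2k$ chambers. Each chamber therefore contains exactly one of the $2k$ sectors of these two classes. Lemma 2 gives $u_i>u_j$ on $D_i$, so the pinwheel is cost-free.

Conversely, let $f$ be cost-free. Then $W$ is dihedral, with $2m$ chambers for some $m\ge1$. Let $k\le m$ be the number of rotations in $G$. If the chambers of $D$ are equally spaced, the same holds for every region, and $f$ is a pinwheel. This covers the case where $G$ contains no reflection.

Otherwise, let $\varphi$ be the angle of a mirror of $G$. The chambers of $D$ have axes at the angles $\varphi\pm\delta+2\pi n/k$, for some $\delta$. They are equally spaced if $\cos k\delta=0$, so assume $\cos k\delta\ne0$. The angular Fourier coefficients of $h=\mathbf 1_D-1/c$ vanish at frequencies $0,\dots,k-1$. At frequency $k$ the coefficient is a nonzero multiple of $\sin(k\pi/2m)\cos k\delta\neq0$. Expand
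$$P_\sigma h(x)=e^{-\|x\|^2/2\sigma^2}\,\mathbb E\big[h(Z)e^{\langle x,Z\rangle/\sigma}\big]$$
in powers of $x$. The term $\langle x,Z\rangle^n$ has angular frequencies at most $n$. So in polar coordinates,
$$P_\sigma h=q+O(r^{k+1}),\qquad q=a\,r^k\cos k(\theta-\varphi),\quad a\ne0.$$
The stabilizer of $q$ in $W$ is exactly $G$. Hence
$$u_i=1/c+|a|\,r^k\cos(k\theta-\varphi_i)+O(r^{k+1})$$
with distinct phases $\varphi_i$. Since $f=f_\sigma$ is constant on rays, it returns the class whose phase is closest to $k\theta$. So the labels repeat cyclically, with period $2\pi/k$. The regions are congruent, so the sectors are equal and $f$ is a pinwheel. ∎

**Proof of Corollary 1.** By affine independence, the map $x\mapsto(\langle\lambda_i-\lambda_1,x\rangle)_{i\ge2}$ is onto $\mathbb R^{c-1}$. So a translation removes the biases, and any three classes tie strictly above the others at some point. There they form a corner with three sectors. The angle of sector $i$ is $\pi$ minus the angle at $\lambda_i$ of the triangle formed by the three weights. If $f$ is cost-free, Theorem 1(b) makes the sectors equal. So every such triangle is equilateral and the simplex is regular.

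Conversely, center a regular simplex at the origin, which does not change $f$. The reflection exchanging two vertices fixes the others, so $f$ is an orbit classifier.

Finally, write $\Sigma=A^\top A$ with $A$ invertible. The substitution $x=A^\top x'$ turns the problem into isotropic smoothing with weights $A\lambda_i$. Some invertible $A$ makes these weights a regular simplex. ∎

### B.3 Proofs for Sec 4.3

**Lemma 3.** *Let $\mathcal A$ be a nonempty finite set of hyperplanes. Suppose that $s_HK\in\mathcal A$ whenever $H,K\in\mathcal A$ are not parallel. Then $\pm\operatorname{sign}\prod_{H\in\mathcal A}\ell_H$ is a plaid.*

*Proof.* Let $H,H'\in\mathcal A$ be distinct and parallel. The translation $s_Hs_{H'}$ permutes the finitely many members not parallel to $H$. Each of these must therefore be parallel to the translation vector, and so perpendicular to $H$.

Thus every normal direction that occurs more than once is orthogonal to all the other normal directions. Take the repeated directions as the axes $t_1,\dots,t_m$. The remaining hyperplanes involve only the complementary coordinates $z$. They are pairwise nonparallel, so their own reflections permute them. By (R3), they are all the mirrors of a finite reflection group. ∎

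**Proof of Theorem 3.**

*(i)* Take an arrangement for $f$ with at least two hyperplanes. Let $\delta_1\le\delta_2$ be the distances from $x$ to the two nearest ones. Within distance $\delta_2$ of $x$, the classifier is constant on each side of the nearest hyperplane. So the score of $f(x)$ exceeds every other score by at least
$$2\Phi(\delta_1/\sigma)-1-2\,\mathbb P(\sigma\|Z\|\ge\delta_2).$$
Since $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$, a mismatch $f_\sigma(x)\ne f(x)$ implies
$$\tfrac13\min(\delta_1/\sigma,1)\le2^{d/2}e^{-\delta_2^2/4\sigma^2}.$$
If $\delta_1>\sigma$, this bounds $\delta_2/\sigma$, and hence $\delta_1/\sigma$, by a constant. In both cases,
$$\delta_1=O\big(\sigma e^{-\delta_2^2/4\sigma^2}\big).\tag{3}$$

Group the mismatches by their two nearest hyperplanes. The one- and two-dimensional marginals of $\mu$ have bounded densities. If the two hyperplanes are parallel, then $\delta_2$ is bounded below, and (3) gives measure $e^{-\Omega(1/\sigma^2)}$. If they meet in a flat $L$, the mismatches with $n\sigma\le\delta_2<(n+1)\sigma$ have measure $O(\sigma^2(n+1)e^{-n^2/4})$. Summing over $n$ shows that the cost is $O(\sigma^2)$. It also shows that mismatches farther than $M\sigma$ from all the flats $L$ have measure at most $(\varepsilon_M+o(1))\sigma^2$, where $\varepsilon_M\to0$ as $M\to\infty$.

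Fix a flat $L$, and let $\Pi$ project onto its normal plane. Near almost every $p\in L$ we have $f(x)=F(\Pi(x-p))$, where $F$ depends on $p$ and is either constant or a corner. For $z$ in the normal plane, the scores of $f$ at $p+\sigma z$ converge to the scores of $F$ at $z$ with noise level $1$. The top score of $F$ is unique for almost every $z$. Let $\rho$ be the density of $\mu$. By dominated convergence, the mismatches within $M\sigma$ of $L$ have measure
$$\sigma^2\left(\int_L\rho(p)\,\operatorname{area}\{\|z\|<M:F_1(z)\ne F(z)\}\,dp+o(1)\right).$$
When $d=2$, the integral is evaluation at the point $L$. By Theorem 2(iii), the area vanishes for all $M$ exactly when $F$ is constant or a pinwheel. If all corners are pinwheels, letting $M\to\infty$ gives cost $o(\sigma^2)$. Any other corner has two nonparallel walls, so it occurs on a relatively open subset of some $L$. It then gives cost $\Omega(\sigma^2)$.

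*(ii)* Suppose all corners are pinwheels. Fix a hyperplane $H$ of the arrangement, which the other hyperplanes cut into pieces. If two pieces are adjacent and one lies in a wall, there is a corner at a generic point of their common boundary. A two-class pinwheel has an even number of equal sectors, so its boundary consists of full lines. Hence the other piece also lies in a wall.

Thus $f$ changes sign across all pieces of $H$ or across none. So $f=\pm\operatorname{sign}\prod_{H\in\mathcal A}\ell_H$, where $\mathcal A$ is the set of wall hyperplanes. For nonparallel $H,K\in\mathcal A$, the corner at a generic point of $H\cap K$ shows that the members containing $H\cap K$ are equally spaced. So $s_HK\in\mathcal A$, and $f$ is a plaid by Lemma 3.

Now let $f$ be a plaid. Then $P_\sigma f=\prod_{k=0}^mP_\sigma g_k$, and $\operatorname{sign}P_\sigma g_0=g_0$ by Lemma 2. The cost is therefore zero if $m=0$. Otherwise a mismatch for $f$ requires one for some $g_k$ with $k\ge1$. The hyperplanes of $g_k$ are parallel, so (3) bounds the cost by $e^{-\Omega(1/\sigma^2)}$. By (i), all corners of a plaid are pinwheels.

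For the lower bound, let $a$ be the highest jump of $g_1$, and assume without loss of generality that $g_1=1$ above $a$. Since there is another jump, $g_1=1$ on some interval $J$ below $a$. Comparing $g_1$ with $\operatorname{sign}(t-a)$ gives
$$\eta:=P_\sigma g_1(a)\ge2\int_J\phi_\sigma(t-a)\,dt\ge e^{-O(1/\sigma^2)}.$$
The function $P_\sigma g_1$ is $1/\sigma$-Lipschitz, so it is positive on $(a-\sigma\eta,a)$. For small $\sigma$, we have $g_1=-1$ on this interval. Restrict $z$ to a fixed ball, and restrict the other $t_k$ to fixed compact intervals without jumps. For small $\sigma$, this gives a set of mismatches of measure at least $e^{-O(1/\sigma^2)}$. ∎

## C Proofs for "EFFICACY OF RETRAINING"

**Proof of Theorem 4(i).**

*Necessity.* Let $u=P_\sigma f$ and $g=\operatorname{sign}u$. Let $\mathcal A$ be the set of wall hyperplanes of $g$. For $H=\{t=0\}\in\mathcal A$, analyticity gives $u=t^n\tilde u$, where $\tilde u$ is analytic and nonzero almost everywhere on $H$. The sign change across the wall forces $n$ to be odd. So $g$ changes sign across almost all of $H$, and
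$$g=\pm\operatorname{sign}\prod_{H\in\mathcal A}\ell_H.$$

We verify the hypothesis of Lemma 3. Let $H,K\in\mathcal A$ be nonparallel, and put $s=s_H$, with the origin in $H$. If they are perpendicular, then $sK=K$. Otherwise $K$ is the graph of a nonconstant affine function over $H$.

Apply Lemma 1 to $h=f$. Choose $v=(v',\tau)$ parallel to $K$, with $v'$ generic and $\tau\ne0$. Then $e^v$ is the constant $\psi_{U(v')}(\infty)$, which lies in $\{0,\pm2\}$. For $x\in K$ we have $u(x+Rv)=0$, so
$$|P_\sigma e(x+Rv)|=|u(s(x+Rv))|\le1.$$
By (1), $|e^v|\le1$. Hence $e^v=0$, that is, $f^v=-f^{sv}\circ s$.

The function $P_\sigma f^v$ is nonzero almost everywhere, so (1) gives $g^v=\operatorname{sign}P_\sigma f^v$. The same holds for $sv$. Therefore $g^v=-g^{sv}\circ s$. The wall hyperplanes of $g^v$ are the members of $\mathcal A$ parallel to $v$, and $K$ is one of them. So $sK$ is a wall hyperplane of $g^{sv}$ and belongs to $\mathcal A$. By Lemma 3, $g$ is a plaid.

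*Sufficiency.* Consider a factor $g_k$, $k\ge1$, with jumps $a_1<\dots<a_n$. The theorem of Hobby and Rice (1965) states that, for any $n$ integrable real functions on an interval, some $\pm1$-valued step function with at most $n$ jumps is orthogonal to all of them. A monotone change of variable extends it to $\mathbb R$. Applying it to the functions $\phi_\sigma(\cdot-a_l)$ gives a step function $f_k$ with $P_\sigma f_k(a_l)=0$ for every $l$.

Up to a positive factor and a rescaling of $x$, the function $P_\sigma f_k$ equals
$$Q(x)=\int\omega(t)e^{xt}\,dt,\qquad\omega=f_k\phi_\sigma.$$
By Laguerre's rule of signs, $Q$ has at most as many real zeros, counted with multiplicity, as $\omega$ has sign changes. Indeed, this is clear when there are no sign changes. If $\omega$ changes sign at $b$, then $e^{bx}(e^{-bx}Q)'$ is the transform of $(t-b)\omega$, which has one sign change fewer. Rolle's theorem completes the induction.

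So the $a_l$ are the only zeros of $P_\sigma f_k$, and they are simple. After possibly negating $f_k$, we have $\operatorname{sign}P_\sigma f_k=g_k$. Then $f=g_0f_1\cdots f_m$ satisfies $f_\sigma=g$. ∎

**Proof of Theorem 4(ii).** If $g$ is cost-free, take $f=g$. Conversely, suppose $f_\sigma=g$. After a translation, $g$ has no biases, so its closed regions $E_i$ are convex cones. For almost every $v$, (1) shows that the score of class $f^\infty(v)$ tends to $1$ along $x+Rv$. Hence $f^\infty=g^\infty=g$.

Take a wall of $g$ of type $\{i,j\}$ in $H=\{t=0\}$, with $E_i\subset\{t\ge0\}$ and $E_j\subset\{t\le0\}$. The scores of $f$ for these classes tie on $H$. So Lemma 1 applies to $h=\mathbf 1_{D_i}-\mathbf 1_{D_j}$, where $D_i,D_j$ are the regions of $f$. For almost every $(y,t)$ with $t>0$,
$$\mathbf 1_{E_i}(y,t)-\mathbf 1_{E_j}(y,-t)=e^\infty(y,t)=\psi_{U(y)}(\infty).$$
The right side does not depend on $t$.

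The two cones meet $H$ in the same facet. Almost every $y$ lies either in the relative interior of this facet or outside it. For small $t>0$, both indicators equal $1$ in the first case and $0$ in the second. So the difference vanishes for all $t$, and $s_HE_i=E_j$. By Theorem 1, $g$ is a kaleidoscope. Its regions are connected, so it is cost-free by Theorem 2. ∎

**Proof of Corollary 2.** Suppose instead that $\mu\{(f_n)_\sigma\ne g\}\to0$ along a sequence of admissible classifiers. Write each $f_n$ as a function of the signs of $N$ affine forms, with unit coefficient vectors in $\mathbb R^{d+1}$. Pass to a subsequence along which this function of the signs is fixed and the forms converge.

The limiting forms are nonzero, so $f_n$ converges almost everywhere to a polyhedral function $f$. The scores then converge pointwise. The top score of $f$ is unique almost everywhere, so $(f_n)_\sigma\to f_\sigma$ almost everywhere. Since $\mu$ has a positive density, $f_\sigma=g$. This contradicts Theorem 4. ∎
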